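# Smallest search spaces for finite sample-optimal adjustment in linear Gaussian causal models

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite samples, the adjustment set with the lowest mean squared error (MSE) may be invalid, and it depends on unknown parameters. Rutsch, Magliacane and van der Pas gave graphical rules that exclude some sets from the search for it. In this paper, we ask how many sets the graph can exclude. We first give an exchange criterion that contains all their rules and is strictly stronger. We then extend the asymptotically optimal adjustment set to invalid adjustment. This gives a search space that attains the optimal MSE up to a factor $1+s/(n-s-3)$ in every model, where $n$ is the sample size and $s$ is the size of its largest member. Each member is indispensable unless all the confounding it leaves open passes through one covariate. The exception disappears if all covariate parents of the outcome are parents of the treatment, or if treatment and outcome may share an unmeasured cause. In these two settings we obtain a smallest possible search space. Finally, we show that deciding exactly which covariates can be excluded is NP-hard.

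## 1 Introduction

The accuracy of an estimated causal effect depends on the covariates used for adjustment. Among valid adjustment sets, the causal graph determines a set $O$ with minimal asymptotic variance (Henckel et al., 2022; Rotnitzky and Smucler, 2020). With hidden variables such a set need not exist, and Runge (2021) and Kim et al. (2026) characterize when it does.

Less is known about invalid sets. Pearl (2010) showed that adjustment can amplify bias, and Pearl and Paz (2010) characterized when two sets give the same estimand. Rutsch et al. (2025), abbreviated RMP below, showed that an invalid set can have a much lower MSE than $O$ in finite samples. Their Theorem 2 excludes certain covariates from the search for the MSE-optimal set, and their Theorems 3 and 4 exclude certain combinations. To our knowledge, these are the strongest graphical criteria for this problem, and no lower bound on the search space is known.

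For a toy example, take the graph of their Figure 2, with edges
$$A\to Y,\quad I_1\to A\leftarrow S_1\to O_1,\quad S_2\to O_2\leftarrow S_3,\quad O_3\leftarrow P_1\to O_4,\quad O_i\to Y\ \ (i=1,\dots,4).\tag{1}$$
Their criteria leave 28 of the 512 adjustment sets. We will see that two sets suffice to attain the optimal MSE up to the factor $(n-3)/(n-7)$, whatever the parameters.

In this paper, we strengthen the criteria of RMP and prove converses. Theorem 1 excludes more sets at no loss. Theorem 2 constructs an analogue of $O$ for each pattern of open confounding. Theorem 3, our main result, shows that these analogues suffice up to a degrees-of-freedom factor and gives conditions under which none can be omitted. Theorem 4 shows that, unless P = NP, no polynomial-time criterion excludes exactly the covariates that are never needed.

## 2 Preliminaries

### 2.1 Linear Gaussian causal models

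We use the setting of RMP. Let $\mathcal G$ be a directed acyclic graph on a treatment $A$, an outcome $Y$ and a set $\mathcal X$ of covariates. It contains the edge $A\to Y$, and no covariate is a descendant of $A$. In a *model*, each variable $v$ is a linear function of its parents plus an error $\epsilon_v\sim N(0,\sigma_v^2)$ with $\sigma_v^2>0$. The errors are independent unless stated otherwise. The average treatment effect $\tau$ is the coefficient of $A\to Y$.

Let $\mathcal G'$ be $\mathcal G$ without the edge $A\to Y$. Replacing $Y$ by $\tilde Y=Y-\tau A$ gives a model on $\mathcal G'$. **From now on, parents $\mathrm{Pa}$, ancestors $\mathrm{An}$, walks and d-separation $\perp$ refer to $\mathcal G'$**, in which $A$ and $Y$ have no children. Every vertex is its own ancestor.

A walk may repeat vertices and edges. It is *$K$-open* if each interior occurrence of a vertex is a collider exactly when that vertex is in $K$. For $K\subseteq\mathcal X$, let $\Pi(K)$ be the set of $K$-open walks from $A$ to $Y$. The set $K$ is valid if and only if $\Pi(K)=\emptyset$. The asymptotically optimal valid set is $O=\mathrm{Pa}(Y)$.

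### 2.2 Estimating the average treatment effect

Let $\hat\tau_K$ be the coefficient of $A$ in the least squares regression of $Y$ on $A$, $K$ and an intercept, based on $n\ge4$ independent observations. Put
$$a_K=\mathrm{var}(A\mid K),\quad y_K=\mathrm{var}(\tilde Y\mid K),\quad c_K=\mathrm{cov}(A,\tilde Y\mid K),\quad m_K=n-|K|-3.$$
Given the regressors, $\hat\tau_K-\tau$ has mean $c_K/a_K$ and variance $(y_K-c_K^2/a_K)/\mathrm{RSS}$. Here RSS is the residual sum of squares of $A$ on $K$, and $\mathrm{RSS}/a_K\sim\chi^2_{n-|K|-1}$. As in Theorem 1 of RMP, it follows that $\mathrm{MSE}(K)=F_K(m_K)$ for $m_K\ge1$, where
$$F_K(m)=\frac{c_K^2}{a_K^2}+\frac1m\Big(\frac{y_K}{a_K}-\frac{c_K^2}{a_K^2}\Big)=\Big(1-\frac1m\Big)\frac{c_K^2}{a_K^2}+\frac{y_K}{m\,a_K}.\tag{2}$$
We set $\mathrm{MSE}(K)=\infty$ if $m_K\le0$. The function $F_K(m)$ is strictly decreasing, and $mF_K(m)$ is nondecreasing.

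## 3 Finding the smallest search space

### 3.1 Mean squared error optimality

A set is *MSE-optimal* if it minimizes $\mathrm{MSE}(K)$ over all $K\subseteq\mathcal X$. We measure a search space by its worst-case loss.

**Definition 1 (Price of a search space).** The price of a family $\mathcal F$ of adjustment sets is
$$\rho_n(\mathcal F)=\sup_{\text{models}}\ \frac{\min_{K\in\mathcal F}\mathrm{MSE}(K)}{\min_{K\subseteq\mathcal X}\mathrm{MSE}(K)}.$$
The family is *exact* if $\rho_n(\mathcal F)=1$ for all $n\geq 4$, and *asymptotically exact* if $\rho_n(\mathcal F)\to1$.

The worst model may change with $n$, so asymptotic exactness also covers models in which bias and variance are comparable.

Some of our lower bounds use zero coefficients or exact cancellations. At each $n$, these only serve to obtain finitely many strict inequalities, which survive small perturbations. All results therefore remain true if only faithful models are admitted.

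### 3.2 Exchange criterion

Henckel et al. (2022) compare valid sets through two d-separations. We use the following version for arbitrary sets.

**Definition 2 (Exchange).** Write $L\preceq K$ if $\;Y\perp K\setminus L\mid L\;$ and $\;A\perp L\setminus K\mid K$.

**Theorem 1 (Exchange criterion).** *For every model and every $n$, some MSE-optimal set $K$ has both of the following properties.*

1. *There is no $L\ne K$ with $|L|\le|K|$ and $L\preceq K$.*
2. *If $K\neq O$ and $K$ contains a valid set, then $|K|<|O|$.*

*For a given $K$, both properties can be checked in polynomial time.*

All proofs are in Appendix 2. Theorem 1 contains the three graphical criteria of RMP:

- Their suboptimal precision and confounding variables $v$ come with a replacement $v^*$. Their definitions give $(K\setminus\{v\})\cup\{v^*\}\preceq K$ for every $K\ni v$.
- Their irrelevant variables and forbidden combinations give $K\setminus\{v\}\preceq K$. This exchange strictly lowers any finite MSE.
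- Their rule for valid sets is a special case of property 2.

Theorem 1 also exchanges several variables at once, and it needs the separations only for the set at hand.

### 3.3 Graphical criteria

We now group adjustment sets by the confounding they leave open, and find a best set in each group.

**Definition 3 (Closure).** Let $T(K)$ be the set of covariates that some walk in $\Pi(K)$, read from $A$ to $Y$, leaves along an outgoing edge. Let $C(K)$ be the set of colliders on walks in $\Pi(K)$. The *closure* of $K$ is
$$O(K)=\Big[\,C(K)\cup\mathrm{Pa}\big(T(K)\cup C(K)\cup\{Y\}\big)\Big]\setminus T(K).$$
A set is *closed* if $O(K)=K$. We denote the family of closed sets by $\mathcal C$.

The closure can both add and remove variables. If $K$ is valid, then $O(K)=O$. The formula is modelled on the optimal sets of Henckel et al. (2022) and Runge (2021), with the variables that transmit bias in the role of the mediators.

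**Theorem 2 (Optimal invalid adjustment sets).** *For every $K$, we have $\Pi(O(K))=\Pi(K)$ and $O(K)\preceq K$. Hence $O(K)$ is closed. Among all sets $L$ with $\Pi(L)=\Pi(K)$, it minimizes both the absolute bias and $F_L(m)$, in every model and for every $m\ge1$. It can be computed in time linear in the size of the graph.*

Our search space is
$$\mathcal S=\{O\}\cup\{K\in\mathcal C:\ K\text{ contains no valid set}\}.$$
Membership can be tested in linear time, by Theorem 2 and fact (F2) in Appendix 1.

**Definition 4 (Bottleneck).** A set $K$ has a *bottleneck* if it is invalid and some covariate lies on every walk in $\Pi(K)$.

**Definition 5 (Indispensable set).** A closed set $K$ is *indispensable* if both of the following hold:

- For every sufficiently large $n$, it is the only MSE-optimal set in some model.
- Every asymptotically exact family contains a set with closure $K$.

Thus every exact family contains all indispensable sets, and their number bounds the size of every asymptotically exact family from below.

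**Theorem 3 (Smallest search space).** *Let $s$ be the largest size of a member of $\mathcal S$.*

*(a) For every $n\ge s+4$,*
$$\rho_n(\mathcal S)\le1+\frac{s}{n-s-3}.$$

*(b) Every $K\in\mathcal S$ without a bottleneck is indispensable. If $\mathcal F$ contains no set with closure $K$, then $\rho_n(\mathcal F)\to\infty$.*

*(c) If $O\subseteq\mathrm{Pa}(A)$, then $\mathcal S$ is exact and all its members are indispensable. In particular, a family is exact if and only if it contains $\mathcal S$.*

*(d) Suppose that models may have correlated errors $\epsilon_A$ and $\epsilon_Y$. Then, for every graph, (a) holds with $\mathcal C$ in place of $\mathcal S$, also in the definition of $s$. The conclusions of (b) hold for every $K\in\mathcal C$. In particular, $\mathcal C$ is an asymptotically exact family of minimum size.*

Part (c) includes the case where the treatment may depend on every covariate. Part (d) allows an unmeasured common cause of treatment and outcome. Outside these cases, sets with a bottleneck are rare when there are many separate sources of confounding.

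**Corollary 1 (Size of the search space).** *Suppose that exactly $r\ge2$ connected components of the subgraph on $\mathcal X$ carry a collider-free path from $A$ to $Y$. Then every asymptotically exact family $\mathcal F$ satisfies*
$$|\mathcal S|\le\Big(1+\frac r{2^{r-1}-1}\Big)|\mathcal F|.$$

### 3.4 Hardness of exact criteria

Call a covariate *needed* if, for some model and some $n$, it belongs to every MSE-optimal set. A necessary and sufficient version of Theorem 2 of RMP would recognize the needed covariates.

**Theorem 4 (Hardness).** *Given $\mathcal G$ and a covariate, it is NP-hard to decide whether the covariate is needed. This holds even if $A$ has no parents.*

If $A$ has no parents, then $\mathcal S=\{O\}$. The hardness therefore arises entirely within the factor of Theorem 3(a). It differs from the hardness of best subset regression (Natarajan, 1995), where the numerical parameters are part of the input.

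## 4 Examples

For graph (1), the criteria compare as follows.

| Search space | Number of sets | Price |
|---|---|---|
| All sets | 512 | 1 |
| RMP, Theorems 2–4 | 28 | 1 |
| Theorem 1 | 20 | 1 |
| $\mathcal S=\{O,\ O\setminus\{O_1\}\}$ | 2 | at most $(n-3)/(n-7)$ for $n\ge 8$ |

The bottleneck condition in Theorem 3(b) cannot be dropped. If $\mathcal G'$ has the edges $P\to X\leftarrow U\to A$ and $X\to Y$, then $\{P\}$ belongs to $\mathcal S$ but is never MSE-optimal. Appendix 3 verifies both examples.

## 5 Discussion

Up to degrees of freedom, choosing an adjustment set amounts to choosing which confounding to leave open. The graph then determines the best set. For members of $\mathcal S$ without a bottleneck, the remaining choice requires information beyond the graph.

We have not classified the members of $\mathcal S$ with a bottleneck when the errors are independent and $O\not\subseteq\mathrm{Pa}(A)$. Also, like the criteria of RMP, our results concern the MSE of fixed sets. They do not bound the additional error from selecting a set with the data.

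## Appendix 1

### Definitions and known results

A property holds *generically* if it holds outside a proper algebraic subset of the parameters. We use three known facts.

**(F1)** Two vertices outside $K$ are d-connected given $K$ if and only if a $K$-open walk joins them (Shachter, 1998; Koster, 2002). A d-separation implies the corresponding conditional independence. Generic models are faithful, meaning that the converse holds as well (Spirtes et al., 2000).

**(F2)** For disjoint sets, $U\perp V\mid Z$ holds if and only if $Z$ separates $U$ from $V$ in the moral graph of $\mathrm{An}(U\cup V\cup Z)$ (Lauritzen et al., 1990). Hence a d-separation survives replacing $Z$ by $Z\cap\mathrm{An}(U\cup V)$. Also, $K$ contains a valid set if and only if $K\cap\mathrm{An}(\{A,Y\})$ is valid (van der Zander et al., 2019).

**(F3)** A *trek* from $u$ to $v$ is a pair of directed paths, possibly of length zero, with a common source. The left path ends in $u$ and the right path in $v$. Let $|U|=|V|$, and suppose that treks match $U$ to $V$ with pairwise disjoint left paths and pairwise disjoint right paths. Then the covariance submatrix $\Sigma_{U,V}$ is generically nonsingular (Sullivant et al., 2010, Proposition 3.4).

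We also use a *state graph* for $K$, adapted from Shachter (1998) and Sullivant et al. (2010). Besides $A$ and $Y$, it has two nodes $v^\uparrow,v^\downarrow$ for each covariate $v\notin K$, and one node $v^\uparrow=v^\downarrow$ for each $v\in K$. For each covariate $u\notin K$, it has the following arcs:

- $u^\uparrow\to u^\downarrow$;
- $w^\uparrow\to u^\uparrow$ and $u^\downarrow\to w^\downarrow$ for each covariate child $w$ of $u$;
- $A\to u^\uparrow$ if $u\in\mathrm{Pa}(A)$, and $u^\downarrow\to Y$ if $u\in O$.

Its directed walks from $A$ to $Y$ correspond to the walks in $\Pi(K)$.

## Appendix 2

### Proof of Theorem 1 (Exchange criterion)

**Lemma 1 (Comparison).**

*(a) If $L\preceq K$, then $c_L=c_K$, $a_L\ge a_K$ and $y_L\le y_K$. Hence $F_L(m)\le F_K(m)$ for $m\ge1$. If also $y_L=y_K$, then the population regressions of $\tilde Y$ on $K$ and on $L$ involve only $K\cap L$. All this remains true if $\epsilon_A$ and $\epsilon_Y$ are correlated.*

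*(b) If $K$ contains a valid set, then $F_O(m)\le F_K(m)$ for $m\ge1$.*

*Proof.* (a) Let $U=K\cup L$. The residual of $A$ on $K$ equals its residual on $U$. Its covariance with $\tilde Y$ gives $c_K=c_U$, and its variance gives $a_K=a_U\le a_L$. Likewise, the residual of $\tilde Y$ on $L$ equals its residual on $U$, so $c_L=c_U$ and $y_L=y_U\le y_K$. The last expression in (2) now gives $F_L\le F_K$.

If $y_L=y_K$, the projections of $\tilde Y$ on $K$, $U$ and $L$ coincide. The covariates are linearly independent, so this projection involves only $K\cap L$. The independences we used concern the laws of $(\mathcal X,A)$ and $(\mathcal X,\tilde Y)$, which do not depend on $\mathrm{cov}(\epsilon_A,\epsilon_Y)$.

(b) Let $Z\subseteq K$ be valid. Then $A\perp O\setminus Z\mid Z$, since a $Z$-open walk from $A$ to $O\setminus Z$ would extend to $Y$. Hence $a_O\ge a_{O\cup Z}=a_Z\ge a_K$. Also $c_O=0$ and $y_O=\sigma_Y^2\le y_K$. Apply (2). ∎

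To prove Theorem 1, fix an auxiliary faithful model on $\mathcal G'$ and write $y_K^\circ$ for its residual variances. Among the MSE-optimal sets of the given model, choose $K$ to minimize first $y_K^\circ$ and then $|K|$.

Suppose that $L$ violates property 1. Then $F_L(m_L)\le F_L(m_K)\le F_K(m_K)$, so $L$ is optimal. Lemma 1(a) and the choice of $K$ give $y^\circ_L=y^\circ_K$. The same lemma and faithfulness give $Y\perp K\setminus L\mid K\cap L$, that is, $K\cap L\preceq K$. So $K\cap L$ is optimal, has no larger $y^\circ$, and is a proper subset of $K$. This is a contradiction.

Suppose that $K$ contains a valid set and $|K|\ge|O|$. By Lemma 1(b), $O$ is optimal. Since $O$ minimizes $y^\circ$, we get $y_K^\circ=y_O^\circ$ and $|K|=|O|$. The first equality puts $\tilde Y-\epsilon_Y$ in the span of $K$ in the auxiliary model. Its coefficients on $O$ are nonzero, so $O\subseteq K$ and $K=O$.

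Property 2 can be checked by (F2). For property 1, let $N$ be the set of covariates outside $K$ that are d-separated from $A$ given $K$. A violating set $L$ lies in $(K\cup N)\setminus\{v\}$ for some $v\in K$. By (F2), we may assume $L\subseteq\mathrm{An}(K\cup\{Y\})$. Then $Y\perp K\setminus L\mid L$ says that $L$ meets every path from $Y$ to $K$ in the moral graph of this ancestral set. One minimum vertex cut computation for each $v\in K$ therefore decides property 1. ∎

### Proof of Theorem 2 (Optimal invalid adjustment sets)

Write $T=T(K)$, $C=C(K)$, $Z=T\cup C\cup\{Y\}$ and $L=O(K)$. Then $T\cap K=\emptyset$ and $C\subseteq K\cap L$.

Each $u\in T$ has a $K$-open walk to $Y$ that starts with an edge out of $u$. Each $u\in C$ has one that starts with an edge into $u$. Hence every edge $w\to u$ with $u\in Z$ starts a $K$-open walk from $w$ to $Y$. In particular,
$$\text{every }v\in O(K)\text{ is joined to }Y\text{ by a }K\text{-open walk.}\tag{3}$$

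*Walks from $A$.* Let a $K$-open walk lead from $A$ to a covariate $w\notin K$. We claim that $w\notin L$. Clearly $w\notin C$. If $w\to u$ with $u\in Z$, then appending the walk above gives a member of $\Pi(K)$, so $w\in T$. This proves the claim. It follows that $A\perp L\setminus K\mid K$ and, since $C\subseteq L$, that $\Pi(K)\subseteq\Pi(L)$.

*Walks from $Y$.* Let $D$ be the set of covariates $w$ that end a directed path $t\to\cdots\to w$ of positive length, with $t\in T$ and with all vertices before $w$ outside $K$. If $w\in D\setminus K$, then $w\notin L$ by the claim. If $w\in D\cap K$, then the $K$-open walk
$$A\cdots t\to\cdots\to w\leftarrow\cdots\leftarrow t\to\cdots Y$$
shows that $w\in C$. Thus $D\cap K=D\cap L\subseteq C$.

Let $Y=w_0,w_1,\dots,w_k$ be an $L$-open walk. Its interior vertices are covariates. We show by induction that each covariate $w_i$ is reached in one of two ways:

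- (i) by an edge $w_{i-1}\leftarrow w_i$ with $w_{i-1}\in Z$;
- (ii) by an edge $w_{i-1}\to w_i$ with $w_i\in D$.

Case (i) holds for $i=1$. Let $w_i$ be interior. In case (i) it is a non-collider, so $w_i\in\mathrm{Pa}(Z)\setminus L\subseteq T$. Hence $w_i\notin K$, and either direction of the next edge continues the induction. In case (ii), if $w_i$ is a collider, then $w_i\in D\cap L\subseteq C\subseteq K$, and the next step is of type (i). Otherwise $w_i\in D\setminus L=D\setminus K$, and the next vertex, if it is a covariate, lies in $D$.

Along the way we have shown that the walk is $K$-open, so $\Pi(L)\subseteq\Pi(K)$. If $w_k\in K$, then $w_k\in L$ in both cases. Hence $Y\perp K\setminus L\mid L$.

So $\Pi(L)=\Pi(K)$ and $L\preceq K$. Since $O(K)$ depends only on $\Pi(K)$, it is closed, and Lemma 1(a) gives its optimality. Finally, $T$ and $C$ are found by one forward search from $A$ and one backward search from $Y$ in the state graph. ∎

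### Properties of open walks

For Theorem 3(b), we will cancel the bias of $K$ without cancelling the bias of any invalid set with a different closure. Lemmas 2–4 make this possible. Lemma 5 lets $K$ beat the valid sets.

Let $\gamma$ and $\beta$ be the coefficient vectors of the edges into $A$ and $Y$. Define matrices with rows $p\in\mathrm{Pa}(A)$ and columns $o\in O$ by
$$(M_K)_{po}=\mathrm{cov}(p,o\mid K),\qquad (Q_K)_{po}=\gamma_p\beta_o(M_K)_{po}.$$
Then $c_K=\gamma^\top M_K\beta$ is the sum of the entries of $Q_K$.

In Lemmas 2–4, all error variances equal one and the edge coefficients are indeterminates. Ranks are taken over the fraction field of the ring of formal power series. The *monomial* of a walk is the product of its edge coefficients. Its *sign* is $(-1)^j$, where $j$ counts its collider occurrences. The next lemma is a conditional form of the trek rule; see Zhao (2024) for related expansions.

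**Lemma 2 (Walk expansion).** *The entry $(Q_K)_{po}$ is the sum of the signed monomials of the walks in $\Pi(K)$ that start with $A\leftarrow p$ and end with $o\to Y$. Walks in $\Pi(K)\cup\Pi(L)$ with the same monomial have the same sign, and either all or none of them lie in $\Pi(K)$.*

*Proof.* Let $R=\mathcal X\setminus K$, and let $B_{vu}$ be the coefficient of $u\to v$. The precision matrix of $R$ given $K$ is $\Gamma^{-1}+B_{KR}^\top B_{KR}$, where $\Gamma=(I-B_{RR})^{-1}(I-B_{RR})^{-\top}$ sums the treks within $R$. Its inverse is
$$\sum_{j\ge0}(-1)^j\,\Gamma\,(B_{KR}^\top B_{KR}\Gamma)^j.$$
The $j$th term sums the $K$-open walks with $j$ collider occurrences.

On a walk that is open for some set, a covariate is a collider at all its occurrences or at none. The first case holds exactly when it is not the tail of an edge of the walk. So the monomial determines the colliders, their numbers of occurrences and the non-colliders. ∎

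**Lemma 3 (Rank).** *If $K$ is invalid and has no bottleneck, then $Q_K$ has rank at least two.*

*Proof.* No single node separates $A$ from $Y$ in the state graph. By Menger's theorem, there are two internally disjoint directed paths from $A$ to $Y$. They begin with distinct $p_1,p_2\in\mathrm{Pa}(A)\setminus K$ and end with distinct $o_1,o_2\in O\setminus K$.

Cut both paths at the vertices of $K$, and add a trivial trek at each unused vertex of $K$. The resulting treks match $\{p_1,p_2\}\cup K$ to $\{o_1,o_2\}\cup K$ as in (F3). The corresponding covariance determinant equals $\det\Sigma_{K,K}$ times a $2\times2$ minor of $M_K$. This minor is therefore nonzero in some model. Rescaling the variables makes all error variances one and keeps the minor nonzero. ∎

**Lemma 4 (Non-proportionality).** *Suppose that $Q_K$ has rank at least two, $L$ is invalid and $\Pi(L)\ne\Pi(K)$. Then $Q_L$ is not a scalar multiple of $Q_K$, even with a scalar that depends on the coefficients.*

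*Proof.* For a set $H$ of edges, let $Q_J^H$ be $Q_J$ with all other coefficients set to zero. It sums the walks of $\Pi(J)$ that lie in $H$. We first prove the following.

> $(*)$ Let $N$ be the part of $Q_J^H$ given by the walks that visit a covariate $v$. If $N$ has rank at least two, then $H$ has an edge into $v$, and one of these walks uses no edge into $v$.

Cut each walk at its first and last visit to $v$. Sum the initial pieces into vectors $f_{\rm in}$ and $f_{\rm out}$, indexed by $\mathrm{Pa}(A)$, according to whether their edge at $v$ points into or out of $v$. Define $g_{\rm in}$ and $g_{\rm out}$, indexed by $O$, from the final pieces. Then $N=\sum_{i,j}w_{ij}f_ig_j^\top$, where the scalars $w_{ij}$ sum the admissible middle pieces with their signs. If $v\in J$, only $i=j={\rm in}$ contributes. So rank two forces $v\notin J$ and all four vectors to be nonzero. A piece counted in $f_{\rm in}$ gives an edge into $v$. Joining pieces counted in $f_{\rm out}$ and $g_{\rm out}$ gives the required walk. This proves $(*)$.

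Suppose now that $Q_L$ is a multiple of $Q_K$. By Lemma 2 it is nonzero, so the roles of $K$ and $L$ are symmetric. Linear dependence is expressed by polynomial identities in the entries. Hence $Q_K^H$ and $Q_L^H$ are linearly dependent for every $H$.

*Step 1: $Q_K^H$ has rank at least two if and only if $Q_L^H$ does.* Otherwise, by symmetry, $Q_K^H$ has rank at least two and $Q_L^H=0$. Take a minimal $H'\supset H$ with $Q_L^{H'}\ne0$, and take $e\in H'\setminus H$. By minimality and Lemma 2, every walk of $\Pi(L)$ in $H'$ uses $e$.

Setting coefficients to zero cannot raise the rank. So $Q_K^{H'}$ has rank at least two, and so does its nonzero multiple $Q_L^{H'}$. If $e$ points into $A$ or $Y$, then $Q_L^{H'}$ has only one nonzero row or column, a contradiction. Otherwise, $(*)$ at the head of $e$ gives a walk that avoids $e$, again a contradiction.

*Step 2: a subgraph on which $K$ and $L$ agree.* Let $H_0$ be minimal such that $Q_K^{H_0}$ has rank at least two. By Step 1, it is also minimal for $L$. So each edge of $H_0$ lies on a walk of $\Pi(K)$ in $H_0$ and on a walk of $\Pi(L)$ in $H_0$.

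Consider a covariate incident to $H_0$. If it is the tail of an edge of $H_0$, it lies in neither $K$ nor $L$. Otherwise it is a collider on those walks and lies in both. Thus $H_0$ is incident to no vertex of the symmetric difference $K\triangle L$.

*Step 3: the contradiction.* Let $H\supseteq H_0$ be minimal such that it contains a walk of $\Pi(K)\triangle\Pi(L)$. By symmetry, assume that this walk is $L$-open. It visits some $v\in K\triangle L$.

By minimality, every walk of $\Pi(K)\triangle\Pi(L)$ in $H$ uses all of $H\setminus H_0$. By Step 2, it therefore uses every edge of $H$ at $v$. So $v$ has the same collider status on all these walks, and they are all $L$-open. Conversely, an $L$-open walk through $v$ is not $K$-open.

Hence $Q_L^H-Q_K^H$ is exactly the part of $Q_L^H$ given by the walks that visit $v$. It is a nonzero multiple of $Q_K^H$, so it has rank at least two. By $(*)$, one of these walks misses an edge of $H$ at $v$, a contradiction. ∎

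**Lemma 5 (Residual treatment variance).** *If $K$ contains no valid set, then $a_K/a_O$ is unbounded over models.*

*Proof.* Let $W=\mathrm{An}(\{A,Y\})$. Since $K\cap W$ is invalid, some path $\pi$ d-connects $A$ and $Y$ given $K\cap W$. Its colliders are ancestors of $K\cap W$. Hence all its vertices lie in $W$, and its non-colliders lie outside $K$. Let $u_1,\dots,u_k$ be its colliders in order, and put $u_0=A$ and $u_{k+1}=Y$. Let $t_j$ be the source of the segment between $u_j$ and $u_{j+1}$.

For $1\le j\le k$, give coefficient $-1$ to the edge of $\pi$ that enters $u_j$ from the side of $t_j$. Give coefficient $1$ to the other edges of $\pi$. For $\delta>0$, define a function $h$ on the vertices:

- $h(A)=1$, and $h(u_j)=-1-j\delta$ for $1\le j\le k+1$;
- $h=1$ on $W\setminus\pi$, and $h=0$ outside $W$;
- for an interior non-collider $v$ of $\pi$, recursively, $h(v)=\sum B_{wv}h(w)$ over the edges $v\to w$ of $\pi$.

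Then $h(t_j)=-\delta$ for all $j$, and $h$ has no zero on $W$. For each covariate $v\in W$ that is not a non-collider of $\pi$, choose a child $w\in W$ and set $B_{wv}=h(v)/h(w)$. Set all remaining coefficients to zero.

Now $h(v)=\sum_wB_{wv}h(w)$ for every covariate $v$. Therefore
$$A+h(Y)(\tilde Y-\epsilon_Y)=\sum_{v\ne Y}h(v)\epsilon_v.$$
Since $\tilde Y-\epsilon_Y$ is linear in $O$, the variance of this sum bounds $a_O$ from above. Give the errors of $t_0,\dots,t_k$ variance one, and make the other variances so small that $a_O\le(k+2)\delta^2$.

Next evaluate the structural equations at $\epsilon_{t_0}=\dots=\epsilon_{t_k}=1$, with all other errors zero. By substitution, $A$ and the interior non-colliders of $\pi$ equal one, and all other covariates equal zero. In particular, $K$ vanishes. So in the residual of $A$ on $K$, the coefficients of $\epsilon_{t_0},\dots,\epsilon_{t_k}$ sum to one. This gives $a_K\ge1/(k+1)$. Let $\delta\to0$. ∎

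### Proof of Theorem 3 (Smallest search space)

**Part (a).** Let $K$ be MSE-optimal. Put $L=O$ if $O(K)$ contains a valid set, and $L=O(K)$ otherwise. Then $L\in\mathcal S$, and $F_L\le F_K$ by Theorem 2 and Lemma 1. The monotonicity properties of (2) give
$$F_L(m_L)\le\max\Big(1,\frac{m_K}{m_L}\Big)F_L(m_K)\le\frac{n-3}{n-s-3}\,F_K(m_K).$$

**Part (b).** We first treat the sets with the same closure as $K$.

> $(**)$ Let $K$ be closed. Suppose that $c_K=0$ and that all coefficients in the regression of $\tilde Y$ on $K$ are nonzero. Then, for large $n$, $K$ has strictly smaller MSE than every $L\ne K$ with $O(L)=K$.

Indeed, $K\preceq L$. If $K\subset L$, then $F_K(m_K)<F_K(m_L)\le F_L(m_L)$. Otherwise Lemma 1(a) gives $c_L=0$, $a_L\le a_K$ and $y_L>y_K$. In that case, $n\,\mathrm{MSE}(L)$ has a strictly larger limit than $n\,\mathrm{MSE}(K)$. This proves $(**)$.

Let $\phi$ denote the parameters of the covariate equations. The coefficient of $v\in K$ in the regression of $\tilde Y$ on $K$ has the form $\ell_v(\phi)^\top\beta$. Cutting the walk in (3) at its last visit to $v$ shows that $v$ is d-connected to $Y$ given $K\setminus\{v\}$. By (F1), $\ell_v(\phi)\ne0$ generically.

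If $K=O$, take a faithful model on $\mathcal G'$. All invalid sets have nonzero bias, while $\mathrm{MSE}(O)\to0$. Together with $(**)$, this proves the claims.

Now let $K\ne O$, so that $K$ is invalid, and fix $\Lambda>1$. Call $L$ a *rival* if it is invalid and $O(L)\ne K$. Then $\Pi(L)\neq\Pi(K)$. By Lemmas 3 and 4, the following hold for generic $\phi$:

- $M_K$ has rank at least two;
- $M_K$ and $M_L$ are linearly independent for every rival $L$;
- $\ell_v\ne0$ for every $v\in K$.

By Lemma 5, the inequality $a_K>2\Lambda a_O$ holds on a nonempty open set of $(\phi,\gamma,\sigma_A^2)$. It does not involve $\beta$ or $\sigma_Y^2$. Choose a point of this set with generic $\phi$.

For a rival $L$, the vectors $M_K^\top\gamma$ and $M_L^\top\gamma$ are linearly independent for generic $\gamma$. Otherwise $M_L^\top\gamma=\lambda(\gamma)M_K^\top\gamma$ whenever $M_K^\top\gamma\neq0$. Considering $\gamma+\gamma'$ gives $\lambda(\gamma)=\lambda(\gamma')$ whenever $M_K^\top\gamma$ and $M_K^\top\gamma'$ are independent. As the rank is at least two, $\lambda$ is constant. Then $M_L=\lambda M_K$, a contradiction. The rank condition also makes $M_K^\top\gamma$ and $\ell_v$ independent for generic $\gamma$.

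Perturb $\gamma$ so that all these pairs are independent and $a_K>2\Lambda a_O$ still holds. Choose $\beta$ orthogonal to $M_K^\top\gamma$, but to none of the finitely many vectors $M_L^\top\gamma$ and $\ell_v$. Finally, take $\sigma_Y^2$ so large that $y_K<2y_O$.

In this model $c_K=0$, so $n\,\mathrm{MSE}(K)\to y_K/a_K$. Every other set $L$ falls into one of three cases.

- If $L$ is a rival, then $c_L\ne0$, so $n\,\mathrm{MSE}(L)\to\infty$.
- If $L$ is valid, then $O\preceq L$, so $n\,\mathrm{MSE}(L)\to y_L/a_L\ge y_O/a_O>\Lambda\,y_K/a_K$.
- If $O(L)=K$, then $(**)$ applies.

Hence $K$ is the only optimal set for large $n$. A family with no set of closure $K$ has $\liminf\rho_n\ge\Lambda$, and $\Lambda$ was arbitrary.

**Part (c).** Suppose that $v\in O(K)\setminus K$. In the walk from (3), replace the last edge $o\to Y$ by $o\to A$. This contradicts $A\perp O(K)\setminus K\mid K$. So $O(K)\subseteq K$, and hence $\mathrm{MSE}(O(K))\le\mathrm{MSE}(K)$ for every $n$. Because of the paths $A\leftarrow o\to Y$, a set containing a valid set contains $O$ and is itself valid. Thus $\mathcal S=\mathcal C$, and $\mathcal S$ is exact.

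The set $O$ is covered by (b), so let $K\ne O$ be closed. Set $\gamma_o=\beta_o$ for $o\in O$, set the other entries of $\gamma$ to zero, and let $\sigma_A^2=1$. With $r_L=\mathrm{var}(\sum_o\beta_o o\mid L)$, we have
$$c_L=r_L,\qquad a_L=r_L+1,\qquad y_L=r_L+\sigma_Y^2.$$

We claim that, generically, $r_L\ne r_K$ whenever $O(L)\ne K$. Since $c_L=c_{O(L)}$, we may assume that $L$ is closed. By (3), a vertex of $K\triangle L$ has a walk to $Y$ that is open for one of the two sets. Keep the part after its last vertex $u$ in $K\triangle L$. This walk from $u$ to $Y$ is open for both sets. Traverse it backwards and then forwards, and replace the initial $Y$ by $A$. The resulting walk lies in exactly one of $\Pi(K)$ and $\Pi(L)$. After identifying $\gamma_o$ with $\beta_o$, a monomial still determines colliders, non-colliders and sign. The argument of Lemma 2 therefore proves the claim.

Fix such generic parameters and put $\theta_L=r_L/(r_L+1)$. Then $\theta_K>0$, because $r_K\ne r_O=0$. With $\sigma_Y^2=2n\theta_K$, equation (2) gives
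$$\mathrm{MSE}(L)=\theta_L^2+\frac{(1-\theta_L)(\theta_L+2n\theta_K)}{m_L}\ \longrightarrow\ (\theta_L-\theta_K)^2+2\theta_K-\theta_K^2.$$
If $O(L)\ne K$, the ratio $\mathrm{MSE}(L)/\mathrm{MSE}(K)$ has a limit above one. If $O(L)=K$ and $L\ne K$, then $K\subset L$ and $K\preceq L$, so $K$ is strictly better. Hence $K$ is indispensable.

**Part (d).** An error covariance $\omega=\mathrm{cov}(\epsilon_A,\epsilon_Y)$ adds $\omega$ to every $c_L$ and leaves $a_L$ and $y_L$ unchanged. Equation (2) and Lemma 1(a) still hold. The proof of (a), with $L=O(K)$, gives the upper bound.

Let $K$ be closed. By Lemma 2 and (3), generic $(\phi,\gamma,\beta)$ satisfy $\gamma^\top M_L\beta\ne\gamma^\top M_K\beta$ whenever $O(L)\ne K$, and $\ell_v^\top\beta\ne0$ for all $v\in K$. Put $\omega=-\gamma^\top M_K\beta$ and $\sigma_A^2=\sigma_Y^2>|\omega|$. Then $\mathrm{MSE}(K)\to0$, while every set with another closure has nonzero bias. Statement $(**)$ covers the remaining sets. ∎

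### Proof of Corollary 1 (Size of the search space)

The interior of an open walk stays in one component of the subgraph on $\mathcal X$, so closure acts separately on each component. Let $K\in\mathcal S$ have a bottleneck. It has open walks in only one component $B$, and it agrees with $O$ elsewhere. This $B$ is one of the $r$ given components, since otherwise $K\setminus B$ would be valid.

Replace $K$ by $O(\emptyset)$ on any nonempty collection of the other $r-1$ components. The new set is closed and has no bottleneck. It contains no valid set, since it misses a collider-free path from $A$ to $Y$. For fixed $B$, different choices of $K$ and of the collection give different sets.

So if $N$ members of $\mathcal S$ have no bottleneck, then at most $rN/(2^{r-1}-1)$ have one. Theorem 3(b) gives $N\le|\mathcal F|$. ∎

### Proof of Theorem 4 (Hardness)

Take an undirected multigraph without loops and with a distinguished node $Y$, and call its edges *links*. Build $\mathcal G$ as follows. Each node other than $Y$ is a covariate. Each link is a parentless covariate whose children are its two ends. Add a parentless treatment $A$ and the edge $A\to Y$. Then $\mathrm{MSE}(L)=y_L/(\sigma_A^2m_L)$ whenever $m_L\geq1$.

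Call a set $K$ of node covariates *expanding* if every nonempty $K'\subseteq K$ has more than $|K'|$ links to $(K\setminus K')\cup\{Y\}$.

**Lemma 6 (Expanding sets).** *A node covariate is needed if and only if it belongs to an expanding set.*

*Proof.* For any model and $n$, take an optimal set $J$ with the fewest node covariates, and let $K$ be its set of node covariates. Suppose that a nonempty $K'\subseteq K$ has a set $E$ of at most $|K'|$ links to $(K\setminus K')\cup\{Y\}$. Put $L=(J\setminus K')\cup E$.

An $L$-open walk from $K'$ to $Y$ would first move to a link outside $E$ and then to one of its ends. That end is a childless covariate outside $L$, so the walk cannot continue. Since $A$ is isolated in $\mathcal G'$, we get $L\preceq J$. As $|L|\le|J|$, the set $L$ is optimal and has fewer node covariates, a contradiction. So $K$ is expanding, which proves necessity.

Conversely, let $K$ be nonempty and expanding. Give all links variance one. Each link with both ends in $K\cup\{Y\}$ has coefficient $1$ at one end and $-1$ at the other. All other coefficients in $\mathcal G'$ are zero. Give the node covariates error variance $\delta$. The links cancel in $\tilde Y+\sum_{v\in K}v$, so
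$$y_K\le\sigma_Y^2+|K|\delta.$$

Let $L\ne K$ with $|L|\le|K|$. Then $K\setminus L$ is nonempty, and $L$ contains at most $|K\setminus L|$ links. Delete these links from the multigraph induced on $K\cup\{Y\}$. Some path still joins $Y$ to $K\setminus L$, since otherwise the nodes cut off from $Y$ would violate expansion.

Assign values $\pm1$ to the links of this path so that they cancel at its interior nodes and give $\tilde Y=1$. Set all other errors to zero. Then all variables in $L$ vanish, so the residual of $\tilde Y$ on $L$ takes the value one. The path has at most $|K|$ links, so the Cauchy–Schwarz inequality gives $y_L\ge1/|K|$.

Fix $n\ge|K|+4$. For small $\sigma_Y^2$ and $\delta$, the set $K$ beats all these sets $L$. Every larger set $L$ has $y_L\ge\sigma_Y^2$ and $m_L<m_K$, so $K$ beats it too once $\delta/\sigma_Y^2$ is small. Thus $K$ is the only optimal set. ∎

We reduce from set cover, which is NP-hard (Karp, 1972). Let $B_1,\dots,B_l\subseteq\{1,\dots,q\}$ and an integer $k\geq 1$ be given, and put $b=2q+k+1$. Take nodes $Y$, $h$, $z_1,\dots,z_q$, $e_1,\dots,e_q$ and $x_1,\dots,x_l$, and write $z_{q+1}=Y$. Add the following links:

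- one link $z_iz_{i+1}$ and one link $z_ie_i$ for each $i\le q$;
- $b+1$ parallel links $e_ix_j$ whenever $i\in B_j$;
- $b+1$ parallel links $x_jh$ for each $j$;
- $b$ parallel links $hY$.

We show that $z_1$ belongs to an expanding set if and only if at most $k$ of the sets $B_j$ cover $\{1,\dots,q\}$.

Let $K\ni z_1$ be expanding. Exactly $i+1$ links leave $\{z_1,\dots,z_i\}$. So if this set lies in $K$, then all its neighbours lie in $K\cup\{Y\}$. By induction, $K$ contains all $z_i$ and $e_i$ with $i\le q$. Expansion of $\{e_i\}$ forces some $x_j\in K$ with $i\in B_j$. Expansion of $K$ itself forces $h\in K$ and $|K|\le b$. Hence $K$ contains at most $k$ nodes $x_j$, and these give a cover.

Conversely, given a cover, let $U$ consist of $h$, all $e_i$ and the nodes $x_j$ of the cover. Put $K=U\cup\{z_1,\dots,z_q\}$, so that $|K|\le b$. The set $U$ is connected by bundles of $b+1$ links. For a nonempty $K'\subseteq K$, we count its links to $(K\setminus K')\cup\{Y\}$.

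- If $K'$ contains some but not all of $U$, there are at least $b+1$.
- If $K'\supseteq U$, there are the $b$ links $hY$ and one of $z_qY$ and $z_qe_q$.
- If $K'\cap U=\emptyset$, there are the $|K'|$ links $z_ie_i$, and the link $z_iz_{i+1}$ for the largest $i$ with $z_i\in K'$.

So $K$ is expanding. The construction has polynomial size, and Lemma 6 completes the proof. ∎

## Appendix 3

### Examples

*Graph (1).* The 28 sets left by RMP are the subsets of $O\cup\{P_1\}$ that do not contain $\{P_1,O_3,O_4\}$. Eight of them contain $P_1$ and exactly one of $O_3$ and $O_4$. Theorem 1 excludes these by exchanging $P_1$ for the other one.

The other 20 sets remain. A parent of $Y$ cannot be exchanged, and removing $P_1$ from one of these sets requires adding both $O_3$ and $O_4$. Property 2 holds because all of them except $O$ are smaller than $O$.

Every invalid set leaves open exactly the walk $A\leftarrow S_1\to O_1\to Y$. Hence $T(K)=\{S_1,O_1\}$, $C(K)=\emptyset$ and $O(K)=O\setminus\{O_1\}$.

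*A set with a bottleneck.* Let $\mathcal G'$ have the edges $P\to X\leftarrow U\to A$ and $X\to Y$. For $K=\{P\}$ we have $T(K)=\{U,X\}$ and $O(K)=K$. No subset of $K$ is valid, so $K\in\mathcal S$.

Suppose that $K$ is optimal, so that $m=n-4\ge1$. Let $\beta$ be the coefficient of $X\to Y$, and let $p$ be the variance that $P$ contributes to $\beta X$. Put $a=a_K$, $q=c_K^2/a$ and $v=y_K-q$. Since $P$ is independent of $A$,
$$a\,\mathrm{MSE}(K)=q+\frac vm,\qquad a\,\mathrm{MSE}(\emptyset)=q+\frac{v+p}{m+1}.$$
Optimality gives $v\le mp$, so $p>0$ and $\beta\ne0$. Hence $v=\mathrm{var}(\tilde Y\mid A,P)>\sigma_Y^2$.

Let $w=\mathrm{var}(\beta X)$. Then $w-q=p+v-\sigma_Y^2\ge p$ and $a_{\{X\}}=a(1-q/w)$. Therefore
$$a\,\mathrm{MSE}(\{X\})=\frac{\sigma_Y^2}{m}\Big(1+\frac q{w-q}\Big)\le\frac{\sigma_Y^2}m+\frac{\sigma_Y^2}{mp}\,q<\frac vm+q.$$
This contradicts the optimality of $K$.
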